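\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\SWAP}{\operatorname{SWAP}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Zero Quantum Capacity with a Passive Helper:\\
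Gates of Maximal Schmidt Rank and Generic Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A passive helper prepares the environment of a unitary interaction, in a state that may be entangled across many uses. We study when the resulting quantum capacity vanishes, for unitaries on a system of dimension $d\ge2$ and an environment of finite dimension $m$. If $m\le d$ and the unitary has maximal operator Schmidt rank, we show that the capacity is zero exactly when it is a unitary controlled by the sender, followed by a swap. In particular, the square root of SWAP transmits quantum information in every dimension. If $m\le d$ and the Schmidt rank is arbitrary, we show that zero capacity persists when helper and receiver share entanglement, and that it forces the private capacity to vanish. Hence SWAP super-activates no such unitary. For every $m$, however large, the capacity is positive outside a closed set of Haar measure zero. The complete classification remains open for lower Schmidt rank and for $m>d$.
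\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a signal interacts unitarily with an environment, the channel that results depends on the state in which the environment starts. Karumanchi, Mancini, Winter and Yang~\cite{KMWY} gave the choice of this state to a third party, Helen, who wants Alice's quantum message to reach Bob. Helen is passive. She prepares the environments of all uses in advance, and their outputs are lost to an eavesdropper, Eve. The best achievable rate for an interaction $V$ is denoted $Q_H(V)$.

For two-qubit gates and a helper restricted to product states, the capacity was determined in~\cite{KMWY}. It vanishes on a region with non-empty interior, and some gates in that region become useful when Helen entangles two environments. That paper closes with two questions about the unrestricted helper: which unitaries have $Q_H=0$, and can two of them have positive capacity together? It suggests $\sqrt{\SWAP}$ as a gate of zero capacity, and the pair $\SWAP$, $\sqrt{\SWAP}$ as a candidate for super-activation.

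Later work has mostly treated beam splitters. Lami \emph{et al.}~\cite{LPGH} showed that a suitable environment state gives the bosonic beam splitter positive capacity at every non-zero transmissivity. For its discrete analogues, Bu and Jaffe~\cite{BJ} showed that magic environments enable transmission, and Xiong \emph{et al.}~\cite{XKZF} determined which pure environments do. These arguments use the explicit form of the interaction. For general channels, singularities of the entropy detect positive capacity~\cite{LW,Siddhu}, and they do so almost surely when the output is larger than the environment~\cite{SD}. That condition already fails for a generic interaction between two equal systems. Nor is it enough to exclude anti-degradability and positive partial transpose, since Zhu and Wang~\cite{ZW1} found a channel of zero capacity with neither property.

In this paper we consider a system of dimension $d\ge 2$ and an environment of dimension $m$. For $m\le d$ we answer both questions of~\cite{KMWY} for gates of maximal operator Schmidt rank. These form an open dense set, which for $m=d$ contains SWAP and its roots. Among them, only the \emph{controlled swaps} have zero capacity, and there is no super-activation. For $m\le d$ and any Schmidt rank, we prove that entanglement between Helen and Bob never turns zero capacity into positive capacity. For arbitrary $m$, we prove that almost every gate has positive capacity. The results concern positivity only, and the proofs give no useful estimate of the rate.

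Section~\ref{sec:model} fixes the model. Section~\ref{sec:links} develops a tool, built on the activation protocols of~\cite{SY,ZW1}, which converts any informational advantage of Bob over Eve into quantum capacity. In Section~\ref{sec:eh} we show that at least one of Alice and Helen can always send qubits to Bob when $m\le d$, and deduce the result on the entangled helper. The classification is proved in Section~\ref{sec:rank} and applied to super-activation in Section~\ref{sec:super}. Section~\ref{sec:large} treats large environments, and Section~\ref{sec:concl} lists what remains open. Two appendices contain the analysis of an entropy identity (Appendix~\ref{app:entropy}) and of linear equations on tensor powers (Appendix~\ref{app:linear}).

\section{Assisted capacities and controlled swaps}
\label{sec:model}

All spaces are finite dimensional, and $\cL(A)$ denotes the operators on $A$. Identity maps on reference systems are usually omitted. A unitary $V:A\ox E\to B\ox F$ defines the channels $\cN=\Tr_F V(\cdot)V^\dag$ to Bob and $\widetilde\cN=\Tr_B V(\cdot)V^\dag$ to Eve. We call $V$ a \emph{gate} if
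\[
 |A|=|B|=d\ge2,\qquad |E|=|F|=m .
\]
Its \emph{Schmidt rank} is the least number of terms in an expansion $V=\sum_k A_k\ox E_k$ with $A_k:A\to B$ and $E_k:E\to F$. For $m\le d$ the maximal value is $m^2$.

For a state $\eta$ on $E^n$ put $\cN^{\ox n}_\eta(\rho)=\cN^{\ox n}(\rho\ox\eta)$. For a state $\kappa$ on $E^nH$, the same formula defines a channel $\cN^{\ox n}_\kappa$ from $A^n$ to $B^nH$. The capacities with a passive helper, and with a helper entangled with Bob, are~\cite{KMWY}
\begin{equation}
\label{eq:cap}
 Q_H(V)=\sup_{n,\rho,\eta}\frac1n I_c(\rho;\cN^{\ox n}_\eta),\qquad
 Q_{EH}(V)=\sup_{n,\rho,\kappa}\frac1n I_c(\rho;\cN^{\ox n}_\kappa),
\end{equation}
where $\eta$ and $\kappa$ are pure and $I_c$ is the coherent information. By convexity and data processing, these capacities are positive as soon as some encoding, mixed helper state and decoding give positive coherent information.

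We write $V'$ for $V$ with the roles of the two inputs exchanged. Thus $Q_H(V')$ is the rate at which Helen can send qubits to Bob, with Alice as her passive helper.

\begin{definition}
A gate with $m=d$ is a \emph{controlled swap} if
\[
 V\ket{x}^A\ket{e}^E=(U_x\ket{e})^B\ket{f_x}^F
\]
for orthonormal bases $\{\ket x\}$, $\{\ket{f_x}\}$ and unitaries $U_x:E\to B$.
\end{definition}

Such gates have Schmidt rank $d^2$. They induce classical-quantum channels (cf.~\cite{KMWYc}): Eve can read $x$ and prepare Bob's output, so every $\cN^{\ox n}_\kappa$ is anti-degradable.

We say that $V$ is \emph{classical on $A$} if there is an orthonormal basis of $A$ in which
\[
 V^\dag(b\ox\1)V=\sum_x\proj x\ox\pi_x(b)\quad\text{for all } b\in\cL(B).
\]
Being classical on $E$ is defined in the same way.

\begin{lemma}
\label{lem:classical}
A gate that is classical on $E$ has $Q_H=\log d$. A gate with $m\le d$ that is classical on $A$ is a controlled swap.
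\end{lemma}
\begin{IEEEproof}
The maps $\pi_x$ are unital $*$-representations of $\cL(B)$. In the first case they act on $A$, so they are unitary conjugations, and a basis state of $E$ gives a noiseless channel. In the second case they act on $E$, which forces $m=d$ and $\pi_x(b)=U_x^\dag bU_x$. Then $V$ pulls back $\cL(B)$ in the same way as a controlled swap does, so the two differ by a unitary on $F$.
\end{IEEEproof}

\begin{definition}
For channels $\cM:\cL(A)\to\cL(B)$ and $\cT:\cL(A)\to\cL(F)$, we call $\cT$ \emph{completely less noisy} than $\cM$ if $I(X:RB)\le I(X:RF)$ for every reference $R$ and every ensemble of states on $RA$ with label $X$~\cite{HRS}. A channel is \emph{dominated} if its complement is completely less noisy than it.
\end{definition}

The condition says that $S(\cT(\rho))-S(\cM(\rho))$ is concave in $\rho^{RA}$. This difference is homogeneous of degree one, so normalization plays no role. Anti-degradable channels are dominated. Dominated channels are closed under tensor products, and their private and quantum capacities vanish~\cite{HRS}; see also~\cite[Cor.~S1]{ZW1}.

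We use the private coding theorem in the following form. It involves only the two marginals, so the systems called $B$ and $F$ in it may overlap.

\begin{lemma}[Devetak~\cite{Devetak}; Cai/Winter/Yeung~\cite{CWY}]
\label{lem:wiretap}
Let $\omega_x^B$ and $\omega_x^F$ be states with $I(X:B)>I(X:F)$ for some distribution of $x$. For every $\epsilon>0$ there are a length $k$ and a randomized encoding of a uniform bit $Z$ into strings $x^k$, such that the product outputs satisfy $I(Z:B^k)\ge1-\epsilon$ and $I(Z:F^k)\le\epsilon$.
\end{lemma}

\section{Erasure links}
\label{sec:links}

\begin{definition}
A unitary $V$ has an \emph{erasure link} if there is $\lambda>0$ with the following property. For every $D$, the erasure channel on $\CC^D$ with transmission probability $\lambda$ is a limit of channels obtained from the $\cN^{\ox n}_\eta$ by encoding and decoding.
\end{definition}

The number of uses is unrestricted. What matters is that $\lambda$ does not depend on $D$. We construct links with single-excitation codes, which Zhu and Wang~\cite{ZW1} used to obtain a dephased erasure channel from their qutrit example.

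For a channel $\cM$ with isometry $W:A\to B\ox F$, let $\cS$ be the linear space of operators $K_c=\bra{c}W:A\to F$, $c\in B$.

\begin{lemma}
\label{lem:W}
Suppose that
\begin{equation}
\label{eq:dark}
 K\psi=0\quad\text{and}\quad K^\dag\cS\psi\ne0\qquad\text{for some }K\in\cS,\ \psi\in A .
\end{equation}
Then encodings and decodings of the powers $\cM^{\ox n}$ approximate erasure channels of every dimension, with a fixed transmission probability $\lambda>0$.
\end{lemma}
\begin{IEEEproof}
Let $K=K_c$, with $c$ and $\psi$ unit vectors, and let $W\psi=\sum_js_j\ket{b_j}\ket{f_j}$ be a Schmidt decomposition with all $s_j>0$. Then $c\perp b_j$ for all $j$, and after relabelling $\gamma:=\|K^\dag f_1\|>0$. The unit vector $\phi=K^\dag f_1/\gamma$ is orthogonal to $\psi$.

Take $D$ blocks of $n$ uses. Encode $\ket x$ as the uniform superposition of the $n$ strings with one $\phi$ in block $x$ and $\psi$ everywhere else. Let $\Omega_x$ be its image under $W^{\ox nD}$, and put $\Omega=(W\psi)^{\ox nD}$. On Bob's side define
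\[
 a=\sum_{y=1}^D\ket y\ox a_y,\qquad a_y=\frac1{s_1\sqrt n}\sum_{i\in\text{block }y}\ket{b_1}\!\bra{c}_i .
\]
Since $W\psi$ has no component along $c$, we have $a_y\Omega_x=0$ for $y\ne x$. The vector $a_x\Omega_x$ is $1/(ns_1)$ times a sum of $n$ terms, in each of which one factor of $\Omega$ is replaced by $b_1\ox K\phi$. The overlap of this factor with $W\psi$ is $s_1\gamma$, and the $n$ remainders are mutually orthogonal. Hence
\[
 a\,\Omega_x=\gamma\ket x\ox\Omega+O(n^{-1/2}).
\]

Extend $b_1,c$ to an orthonormal basis of $B$. Let $\Pi$ project onto the strings with exactly one $c$ and at most $2ns_1^2$ letters $b_1$ in each block. Under $a$, each such string has one image, and each image has at most $2ns_1^2+1$ preimages. So $\|a\Pi\|^2\le3$ for large $n$. The vector $\Omega_x$ contains at most one $c$. Therefore inserting $\Pi$ only removes from $a\Omega_x$ strings with more than $2ns_1^2$ letters $b_1$ in some block, and their weight in $\Omega$ tends to zero.

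Bob applies the Kraus operator $a\Pi/\sqrt3$ and discards $B^{nD}$. If this outcome does not occur, he declares an erasure. The successful branch converges to $\gamma^2/3$ times the identity channel.
\end{IEEEproof}

The next lemma is close to the results of Chen and Djokovi\'c~\cite{CD} on the distillability of low-rank states. We prove the form that we need.

\begin{lemma}
\label{lem:small}
If $|F|\le|A|$ and \eqref{eq:dark} fails, then the operators $\cM^\dag(b)$, $b\in\cL(B)$, commute with each other.
\end{lemma}
\begin{IEEEproof}
Let $\cS$ be any space of maps $A\to F$ without common kernel, with $|F|\le|A|$, for which \eqref{eq:dark} fails. We show by induction on $|A|$ that
\begin{equation}
\label{eq:diag}
 K=\sum_{x=1}^{|A|}\ell_x(K)\ket{f_x}\!\bra{\chi_x}\qquad(K\in\cS),
\end{equation}
with linear functionals $\ell_x$ and orthonormal $f_x$.

Choose a minimal non-zero subspace $L\subset A$ with $\dim\cS L\le\dim L$. Suppose that a non-zero restriction $K|_L$ has a kernel $L'\neq0$. Then $\cS L'$ lies in $\cS L$ and is orthogonal to $KL$. This gives $\dim\cS L'\le\dim L'$, against minimality. So every non-zero element of $\cS|_L$ is a bijection $L\to\cS L$, which over $\CC$ forces $\dim\cS|_L=1$.

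We thus find $\psi$ and a unit vector $f$ with $K\psi=\ell(K)f$ and $\ell\ne0$. As $\ell(K)=0$ implies $K^\dag f=0$, we can write
\[
 K=\ell(K)\ket f\!\bra\chi+\hat K,\qquad \langle\chi|\psi\rangle=1,\quad \hat K\psi=0,\quad \hat K^\dag f=0 .
\]
For every $\xi$ we have $\hat K\xi=K(\xi-\langle\chi|\xi\rangle\psi)$. Hence the maps $\hat K:\psi^\perp\to f^\perp$ again have no common kernel and again violate \eqref{eq:dark}. This proves \eqref{eq:diag}.

For the channel, we conclude that $W=\sum_x\ket{b_x}\ket{f_x}\!\bra{\chi_x}$, where we may take $\|b_x\|=1$. Then $\sum_x\proj{\chi_x}=\1$ with $|A|$ terms, so the $\chi_x$ form an orthonormal basis. Every $\cM^\dag(b)$ is diagonal in it.
\end{IEEEproof}

\begin{proposition}
\label{prop:link}
A unitary $V$ with $|F|\le|A|$ has an erasure link or is classical on $A$.
\end{proposition}
\begin{IEEEproof}
Suppose there is no link. Any state $\sigma$ on $E^2$ can be purified on $E^4$. By Lemmas~\ref{lem:W} and~\ref{lem:small}, the range of $(\cN^{\ox2}_\sigma)^\dag$ is therefore commutative. In particular, the images of $b\ox g$ and $b'\ox\1$ commute for all $b,b',g\in\cL(B)$.

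Write $b_\tau=\cN_\tau^\dag(b)$ for a state $\tau$ on $E$. The commutator above is quadratic in $\sigma$. Polarizing it at $\sigma_1\ox\tau_1$ and $\sigma_2\ox\tau_2$ gives
\[
 [b_{\sigma_1},b'_{\sigma_2}]\ox g_{\tau_1}+[b_{\sigma_2},b'_{\sigma_1}]\ox g_{\tau_2}=0 .
\]
The case $g=\1$ shows that the two commutators are opposite, and that they vanish for $\sigma_1=\sigma_2$. Hence $[b_{\sigma_1},b'_{\sigma_2}]\ox(g_{\tau_1}-g_{\tau_2})=0$. If some $g_\tau$ depends on $\tau$, all the commutators vanish. If none does, they vanish because $\sigma_2$ may be replaced by $\sigma_1$. The $b_\sigma$ thus form a commuting family that is closed under adjoints. In a common eigenbasis, $V$ is classical on $A$.
\end{IEEEproof}

\begin{lemma}
\label{lem:relay}
Let $Q_{EH}(V)>0$. If $V'$ has an erasure link, so does $V$. If $Q_H(V')>0$, then $Q_H(V)>0$.
\end{lemma}
\begin{IEEEproof}
With an entangled helper, Alice can send $\CC^D$ with arbitrarily small error. Let Helen prepare the required state $\kappa$ by herself and send $H$ through further uses of the interaction, in which Alice is the helper. In the first case $H$ arrives with probability $\lambda$, and Bob declares an erasure otherwise. In the second case it always arrives. The additional error can be made arbitrarily small.
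\end{IEEEproof}

For independent inputs $\rho^{RA}$ and $\sigma^{HE}$, possibly mixed, define the entropy difference
\begin{equation}
\label{eq:Delta}
 \Delta(\rho,\sigma)=S(RHF)-S(RHB)
\end{equation}
of the output state. The following protocol sends purifications through an erasure channel, as Smith and Yard did~\cite{SY}; see also~\cite{ZW1}. Its first step uses the erasure-assisted private communication of~\cite{ZW2,Hirche}.

\begin{proposition}
\label{prop:activate}
Let $V$ have an erasure link.
\begin{enumerate}
\item[(a)] If $Q_{EH}(V)=0$, then $\cN^{\ox n}_\kappa$ is dominated for all $n$ and all pure $\kappa$.
\item[(b)] If $V'$ also has an erasure link and $Q_H(V)=Q_H(V')=0$, then for every tensor power of $V$ and all $R,H$, the function $\Delta$ is concave in each argument separately.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The hypotheses pass to tensor powers, so we consider one use. We begin with (b), and treat the two links as ideal erasure channels with a common $\lambda$. Eve receives their complementary outputs. Fix $\epsilon>0$ with $\lambda^2(1-\epsilon)>\epsilon$.

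Suppose that concavity in $\rho$ fails. Then $I(X:RHB)>I(X:RHF)$ for some $\sigma$ and some ensemble on $RA$. By Lemma~\ref{lem:wiretap}, with Helen using $\sigma^{\ox k}$, Alice can encode a bit $Z$ so that
\[
 I(Z:(RHB)^k)\ge1-\epsilon,\qquad I(Z:(RHF)^k)\le\epsilon .
\]
Let Alice send $R^k$ through one use of her link, and Helen send $H^k$ through one use of hers. Bob's information is now at least $\lambda^2(1-\epsilon)$, and Eve's is at most $\epsilon$.

Apply Lemma~\ref{lem:wiretap} again, to repetitions of this protocol. We obtain a bit about which Bob's information is at least $1-\epsilon$ and Eve's is at most $\epsilon$. Now let Alice and Helen purify their inputs, and send the purifying systems through one more use of their links. With probability $\lambda^2$ Eve receives neither, so her information is at most $1-\lambda^2+\lambda^2\epsilon$. Given the bit, the joint state of Bob and Eve is pure. The coherent information of Alice's average input therefore equals the difference of their informations, which is at least $\lambda^2(1-\epsilon)-\epsilon>0$.

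Finitely many erasure channels were used, so by continuity they may be replaced by their approximations. Thus $Q_H(V)>0$, a contradiction. Concavity in $\sigma$ follows by exchanging Alice and Helen.

For (a), start from $I(X:RHB)>I(X:RF)$. Helen's state is pure and Bob already holds $H$. The same protocol then needs only Alice's link, and gives $Q_{EH}(V)>0$.
\end{IEEEproof}

\section{Entanglement-assisted helper}
\label{sec:eh}

By Lemma~\ref{lem:relay}, entanglement with Bob does not affect positivity whenever Helen can distribute it herself. We now show that, for $m\le d$, she can do so whenever Alice needs it. The main step is the following lemma, proved in Appendix~\ref{app:entropy}.

\begin{lemma}
\label{lem:entropy}
Let $V$ be a gate with $m=d$. If $\Delta$ vanishes identically, for all references and all tensor powers of $V$, then Alice or Helen can send Bob a qubit perfectly in one use.
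\end{lemma}

\begin{proposition}
\label{prop:somebody}
Every gate with $m\le d$ satisfies $Q_H(V)>0$ or $Q_H(V')>0$.
\end{proposition}
\begin{IEEEproof}
Suppose that both vanish. A controlled swap gives Helen a noiseless channel, so by Lemma~\ref{lem:classical} the gate is classical on neither input. By Proposition~\ref{prop:link}, both $V$ and $V'$ have links. Hence $\Delta$ is separately concave.

First let the references be trivial. Then $\Delta=0$ on pairs of pure states, and so $\Delta\ge0$ everywhere. At the maximally mixed pair, $\Delta=\log m-\log d$. Thus $m=d$, and $\Delta$ vanishes there. A non-negative concave function with an interior zero is zero. Using this for one argument and then for the other, we get $\Delta(\rho^A,\sigma^E)=0$ for all states.

Discarding part of a reference cannot decrease $\Delta$. Indeed, $\Delta$ is invariant under unitaries on that part, and averaging over them replaces it by an independent maximally mixed system. For purifications $\rho^{RR'A}$ and $\sigma^{HH'E}$ it follows that
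\[
 0=\Delta(\rho^A,\sigma^E)\ \ge\ \Delta(\rho^{RA},\sigma^{HE})\ \ge\ \Delta(\rho^{RR'A},\sigma^{HH'E})=-\Delta(\rho^A,\sigma^E)=0 .
\]
The same holds for every $V^{\ox n}$. Lemma~\ref{lem:entropy} now contradicts our assumption.
\end{IEEEproof}

\begin{theorem}
\label{thm:equiv}
For a gate with $m\le d$, of any Schmidt rank, the following are equivalent.
\begin{enumerate}
\item[(i)] $Q_H(V)=0$.
\item[(ii)] $Q_{EH}(V)=0$.
\item[(iii)] $\cN^{\ox n}_\eta$ has zero private capacity for all $n$ and all pure $\eta$.
\item[(iv)] $\cN^{\ox n}_\kappa$ is dominated for all $n$ and all pure $\kappa$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Assume (i). Then $Q_H(V')>0$ by Proposition~\ref{prop:somebody}, and Lemma~\ref{lem:relay} gives (ii).

Assume (ii). If $V$ is a controlled swap, (iv) holds by anti-degradability. Otherwise $V$ has a link, by Proposition~\ref{prop:link} and Lemma~\ref{lem:classical}, and Proposition~\ref{prop:activate}(a) gives (iv).

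Finally, (iv) with trivial $H$ implies (iii). This implies (i), because the quantum capacity is at most the private capacity.
\end{IEEEproof}

\section{Unitaries of maximal Schmidt rank}
\label{sec:rank}

\begin{theorem}
\label{thm:main}
Let $V$ be a gate with $m\le d$ and Schmidt rank $m^2$. Then $Q_H(V)=0$ if and only if $V$ is a controlled swap. In particular, $Q_H(V)>0$ if $m<d$.
\end{theorem}

The proof looks at inputs for which one outcome of Bob has probability zero. If his channel is dominated, Eve can estimate the probability of this outcome from outcomes of her own that are impossible on the same inputs. This is a linear equation whose coefficients depend on Helen's state. We shall see that Helen has too many correlated states for it to remain solvable.

Fix orthonormal bases of $B$ and $E$, and put $K_{be}=\bra{b}V\ket{e}:A\to F$. Let $R$ have the basis $\{\ket{be}\}$, and define
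\[
 \mu=\sum_{b,e}\bra{be}\ox K_{be}\ :\ R\ox A\to F .
\]
Unitarity gives $\mu\mu^\dag=d\1$. So $\Pi_0=\mu^\dag\mu/d$ projects onto an $m$-dimensional subspace $F_0\subset R\ox A$. Let
\[
 G=\{g\in R\ox F:\ V^\dag(B\ox g)\subset F_0\ox E\}.
\]
For $h\in\cL(G)$ and $\sigma\in\cL(E)$ put
\[
 \Theta(h)=V^\dag(\1_B\ox h)V\in\cL(F_0)\ox\cL(E),\qquad
 \Theta_\sigma(h)=\Tr_E\,(\1\ox\sigma)\Theta(h).
\]
For $V^{\ox n}$ the corresponding spaces are $F_0^{\ox n}$ and $G^{\ox n}$, because membership in $F_0^{\ox n}\ox E^n$ can be tested one use at a time. We write $\Theta^{\ox n}_\sigma$ for the corresponding map, with $\sigma\in\cL(E^n)$.

\begin{lemma}
\label{lem:equation}
Let $m\le d$, and let every $\cN^{\ox n}_\kappa$ with $\kappa$ pure be dominated. Then for each $\sigma\ge\frac12m^{-n}\1$ on $E^n$ there is $h\in\cL(G)^{\ox n}$ with
\[
 \Theta^{\ox n}_\sigma(h)=\Pi_0^{\ox n},\qquad \|h\|_2^2\le 8m^{3n}.
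\]
\end{lemma}
\begin{IEEEproof}
Let $\kappa$ purify $\sigma$, with $H\cong E^n$. Put $\cM=\cN^{\ox n}_\kappa$ and $\cT=\widetilde\cN^{\ox n}(\cdot\ox\sigma)$, both acting on $R^nA^n$. We need not normalize $\sigma$, since this multiplies both maps by the same constant. Let $\rho_0=\1-\Pi_0^{\ox n}$.

As $\sigma$ is invertible, the kernel of $\cT(\rho_0)$ is $G^{\ox n}$. Call its projector $\Pi$. We also have $\cT(\1)\ge\frac12(d/m)^n\1\ge\frac12\1$.

On Bob's side, let $b$ and $e$ now range over strings. Choose $c_e\in H$ with $\langle c_e|\kappa\rangle=\ket e$, so that $\sum_e\|c_e\|^2=\Tr\sigma^{-1}$. Contracting the output with $\sum_{b,e}\ket{be}\ket b\ket{c_e}$ implements $\mu^{\ox n}$. The normalization $c$ of this vector thus satisfies
\begin{equation}
\label{eq:c}
 \bra c\cM(\delta)\ket c=\Tr(\Pi_0^{\ox n}\delta)/\Tr\sigma^{-1}\quad\text{for all }\delta .
\end{equation}

Let $\delta$ be Hermitian with $\|\delta\|\le1$, and put $\rho_\pm=t\rho_0+\1\pm\delta$ with $t>0$. For positive operators $X_\pm$ with mean $X$, let $J(X_\pm)=\frac12\sum_\pm D(X_\pm\|X)$, with the relative entropy taken in nats. Domination says that $J(\cM(\rho_\pm))\le J(\cT(\rho_\pm))$.

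For the left side, measure $\proj c$ and drop the non-negative contribution of the other outcome. By \eqref{eq:c}, the outcome $c$ has weights $p\pm q$, where $p=\bra c\cM(\1)\ket c$ and $q=\bra c\cM(\delta)\ket c$. Pinsker's inequality gives the lower bound $q^2/(2p)$, for every $t$.

For the right side, the relative entropy is at most the sandwiched R\'enyi divergence of order two~\cite{MDSFT}. Together with $\ln x\le x-1$, this gives $D(Z\|X)\le\Tr[(ZX^{-1/2})^2]-\Tr Z$. Hence
\[
 J(\cT(\rho_\pm))\le\Tr\bigl[(\cT(\delta)X^{-1/2})^2\bigr],\qquad X=t\,\cT(\rho_0)+\cT(\1).
\]
As $t\to\infty$, the operator $X^{-1}$ converges to the inverse of $\Pi\cT(\1)\Pi$ on $G^{\ox n}$, extended by zero. The norm of this limit is at most $2$. So $q^2/(2p)\le2\|\Pi\cT(\delta)\Pi\|_2^2$. Using \eqref{eq:c} and $\Tr\sigma^{-1}\le2m^{2n}$, we obtain
\[
 (\Tr\Pi_0^{\ox n}\delta)^2\le8m^{3n}\,\|\Pi\cT(\delta)\Pi\|_2^2 .
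\]
By homogeneity this holds for all Hermitian $\delta$. Thus there is a Hermitian $h$ on $G^{\ox n}$, with the stated norm bound, such that $\Tr\Pi_0^{\ox n}\delta=\Tr h\,\cT(\delta)$ for all $\delta$. This is the claim, because $\cT^\dag(h)=\Theta^{\ox n}_\sigma(h)$.
\end{IEEEproof}

The solution may depend on $\sigma$ in an arbitrary way. The next lemma, proved in Appendix~\ref{app:linear}, nevertheless extracts a single-letter consequence. For a word $w=w_1\ldots w_n$ we write $T_w=T_{w_1}\ox\cdots\ox T_{w_n}$.

\begin{lemma}
\label{lem:linear}
Let $T_0,\dots,T_{K-1}:\mathsf U\to\mathsf W$ be linear maps between finite dimensional Hilbert spaces, and let $v\in\mathsf W$. Suppose there is a constant $C$ such that, for all $n\ge1$ and all real $(x_w)$ with $\sum_w|x_w|\le\frac12$, the equation
\[
 \Bigl(T_0^{\ox n}+\sum_wx_wT_w\Bigr)h=v^{\ox n}
\]
has a solution with $\|h\|\le C^n$. Then there is a subspace $\cU\subset\mathsf U$ such that $\cV=\sum_jT_j\cU$ contains $v$ and $\dim\cV\le\dim\cU$.
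\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We have seen that controlled swaps have zero capacity. Conversely, let $Q_H(V)=0$. By Theorem~\ref{thm:equiv}, Lemma~\ref{lem:equation} applies.

Choose a Hermitian basis $e_0=\1,e_1,\dots,e_{m^2-1}$ of $\cL(E)$ with $\|e_j\|\le1$. If $\sum_w|x_w|\le\frac12$, then $\sigma=m^{-n}(\1+\sum_wx_we_w)\ge\frac12m^{-n}\1$. So the hypothesis of Lemma~\ref{lem:linear} holds for $T_j=\Theta_{e_j}/m$ and $v=\Pi_0$. We obtain subspaces $\cU\subset\cL(G)$ and $\cV\subset\cL(F_0)$ with
\[
 \Theta(\cU)\subset\cV\ox\cL(E),\qquad \Pi_0\in\cV,\qquad\dim\cV\le\dim\cU .
\]
Consider the linear map
\begin{equation}
\label{eq:mult}
 \cU\ox\cL(E)\to\cV\ox\cL(E),\qquad h\ox y\mapsto\Theta(h)(\1\ox y).
\end{equation}

Maximal Schmidt rank makes this map injective. To see this, write $V=\sum_kA_k\ox E_k$, where the $A_k$ are linearly independent and the $E_k$ span all maps $E\to F$. Suppose that $\sum_l(\1\ox f_l)V(\1\ox y_l)=0$ with $f_l\in\cL(F)$. Then $\sum_lf_lZy_l=0$ for every $Z:E\to F$, and hence $\sum_lf_l\ox y_l=0$. Tensoring with $\cL(R)$ and multiplying by $V^\dag$ preserve injectivity.

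By the dimension inequality, \eqref{eq:mult} is also surjective, so its image contains $\Pi_0\ox\1$. Every operator in the image has its range in $V^\dag(B\ox G)\subset F_0\ox E$. Therefore
\[
 V^\dag(B\ox G)=F_0\ox E .
\]
The left side is invariant under the $*$-algebra $V^\dag(\cL(B)\ox\1)V$, so $\Pi_0\ox\1$ commutes with that algebra. Taking matrix elements on $E$, we find that $\Pi_0$ commutes with all $\1_R\ox K_i^\dag K_j$, where $i,j$ range over the pairs $be$. But
\[
 d\,\Pi_0=\sum_{i,j}\ket i\!\bra j\ox K_i^\dag K_j .
\]
So the operators $K_i^\dag K_j$ commute with each other. They are closed under adjoints, and hence $V$ is classical on $A$. Lemma~\ref{lem:classical} completes the proof.
\end{IEEEproof}

\begin{example}
On $\CC^d\ox\CC^d$ let $\SWAP^\gamma=\alpha\1+\beta\SWAP$, with $\alpha=\frac12(1+e^{i\pi\gamma})$, $\beta=\frac12(1-e^{i\pi\gamma})$ and $0<\gamma<1$. Its operator Schmidt coefficients are $|\beta|$ and $|d\alpha+\beta|$. Neither vanishes, as $\alpha/\beta$ is imaginary. A maximally mixed environment gives the channel $\rho\mapsto|\alpha|^2\rho+|\beta|^2\1/d$, whereas for a controlled swap it gives a constant channel. Thus
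\[
 Q_H(\SWAP^\gamma)>0\qquad\text{for all }d\ge2\text{ and }0<\gamma<1 .
\]
This includes $\sqrt{\SWAP}$, contrary to the expectation in~\cite{KMWY}.
\end{example}

\begin{example}
A two-qubit gate has Schmidt rank $1$, $2$ or $4$~\cite{Nielsen}. Those of rank at most $2$ are locally equivalent to $e^{it\sigma_x\ox\sigma_x}$, and so are classical on $E$. In the parameter tetrahedron of~\cite{KMWY}, the zero set of $Q_H$ is therefore the edge from DCNOT to SWAP.
\end{example}

\section{Super-activation}
\label{sec:super}

\begin{corollary}
Let $V_1,V_2$ be gates with $m_i\le d_i$ and $Q_H(V_1)=Q_H(V_2)=0$. If $V_1$ has maximal Schmidt rank, then $Q_H(V_1\ox V_2)=0$. In particular, a SWAP of any dimension super-activates no gate with $m\le d$.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, $V_1$ is a controlled swap. Regard Helen's pure state on $E_1^nE_2^n$ as a state $\kappa$ for $V_2^{\ox n}$, with $H=E_1^n$. Consider the tensor product of $(\cN_2^{\ox n})_\kappa$ with the channel that measures $A_1^n$ in the control basis and gives Bob the outcome $x$. Bob obtains his actual output from this by applying $U_x$ to $H$. The first factor is dominated by Theorem~\ref{thm:equiv}, and the second is anti-degradable. So the product has zero quantum capacity.
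\end{IEEEproof}

\section{Large environments}
\label{sec:large}

For $m>d$, Proposition~\ref{prop:link} no longer applies to Alice. It still applies to Helen, whose input is as large as Eve's output. This suffices for almost every gate. We use the unital maps
\[
 P_B=\cN/m,\qquad P_F=\widetilde\cN/d ,
\]
and abbreviate $a\ox\1$ to $a$ and $\1\ox e$ to $e$.

\begin{theorem}
For all $d\ge2$ and $m\ge1$, the gates with $Q_H(V)=0$ lie in a proper real algebraic subset of the unitary group. In particular, they are nowhere dense and have Haar measure zero.
\end{theorem}
\begin{IEEEproof}
The case $m=1$ is trivial, so let $m\ge2$. Regard $A$ and $E$ as irreducible spins $\vec J$ and $\vec S$, and put $a=J_z$. We impose three conditions.
\begin{enumerate}
\item The $dm$ operators $K_{be}$ form a basis of the maps $A\to F$.
\item The map $P_F:\cL(E)\to\cL(F)$ is invertible.
\item For the operator $e\in\cL(E)$ with $P_F(e)=P_F(a)$, the three operators $0$, $P_B(a)$, $P_B(e)$ are distinct.
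\end{enumerate}
After clearing a determinant, they say that a real polynomial in the entries of $V$ is non-zero.

They hold for $V=e^{i\theta\vec J\cdot\vec S}$ with small $\theta\ne0$. The first two hold at $\theta=0$, and hence nearby. For the third, rotation covariance and conservation of $J_z+S_z$ give
\[
 P_B(J_z)=uJ_z,\quad P_B(S_z)=(1-u)J_z,\quad P_F(S_z)=u'S_z,\quad P_F(J_z)=(1-u')S_z ,
\]
where $u,u'\to1$ as $\theta\to0$. If $u=1$, comparing Hilbert--Schmidt norms would give $VJ_zV^\dag=J_z$, which is false for small $\theta\ne0$. Likewise $u'\ne1$. So $P_B(e)=(1-u)(1-u')J_z/u'$ is small and non-zero, as required. The unitary group is a connected real analytic manifold, so the zero set of the polynomial is nowhere dense and null. It remains to show that the conditions imply $Q_H(V)>0$.

First, $Q_{EH}(V)>0$, by the singularity argument of~\cite{Siddhu,SD}. Take $\kappa$ maximally entangled and the input $(1-\epsilon)\proj\psi+\epsilon\1/d$. By condition 1, Eve's state has full rank at $\epsilon=0$, so her entropy changes by $O(\epsilon)$. The state of $BH$ has rank $m$ at $\epsilon=0$ and full rank $dm$ for $\epsilon>0$, so its entropy grows by a term of order $\epsilon\log(1/\epsilon)$. The two entropies agree at $\epsilon=0$.

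Now suppose that $Q_H(V)=0$. Then $V'$ has a link, by Lemma~\ref{lem:classical} and Proposition~\ref{prop:link}. By Lemma~\ref{lem:relay}, $V$ has a link too, and $Q_H(V')=0$. So Proposition~\ref{prop:activate}(b) applies. It gives
\begin{equation}
\label{eq:sum}
 I(XY:B^n)\le I(XY:F^n)
\end{equation}
whenever Alice's and Helen's inputs are selected by independent variables $X$ and $Y$.

Let these be bits, each equal to $1$ with probability $p$. The operator $e$ is Hermitian and traceless, so for small $\epsilon>0$ we may use the inputs
\[
 \bigl((\1+\epsilon Xa)/d\bigr)^{\ox n}\quad\text{and}\quad\bigl((\1+\epsilon Ye)/m\bigr)^{\ox n}.
\]
Eve's states for $XY=10$ and $XY=01$ coincide, so her information is at most $H(XY)-2p(1-p)$. Bob's single-use states for $00$, $10$ and $01$ are distinct. As $n\to\infty$, his information therefore tends to at least $H(XY)-H_2(p^2)$, where $H_2$ is the binary entropy. For small $p$ this contradicts \eqref{eq:sum}.
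\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}

With a passive helper who may entangle the environments, almost every gate transmits quantum information, whatever the size of the environment. If the environment is no larger than the system, positivity of the capacity is the same question for quantum and private communication, with or without entanglement between helper and receiver. If in addition the Schmidt rank is maximal, the capacity vanishes only when Bob's output depends on Alice's input through a fixed basis measurement.

We have not settled the questions of~\cite{KMWY} for all unitaries. The following cases remain.
\begin{itemize}
\item Does Theorem~\ref{thm:main} hold without the rank assumption? A gate of Schmidt rank $r$ has $Q_H\ge\log d-\log r$, by taking both inputs maximally mixed. So for $m\le d$ the open range is $d\le r<m^2$. The assumption was used only for the injectivity of \eqref{eq:mult}.
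\item Does Proposition~\ref{prop:somebody} hold for $m>d$? A gate that is super-activated by SWAP would have to violate it.
\end{itemize}

\appendices

\section{Gates with equal output entropies}
\label{app:entropy}

Here we prove Lemma~\ref{lem:entropy}. We expand the identity $\Delta=0$ about maximally mixed inputs, as was done for discrete beam splitters in~\cite{XKZF}. With a qubit reference for each sender, a low order suffices for every gate.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:entropy}]
Let $P$ be either $P_B$ or $P_F$. For $a\in\cL(A)$ and $e\in\cL(E)$, take the unnormalized inputs
\[
 \rho^{RA}=\begin{pmatrix}\1&\delta a^\dag\\ \delta a&w\1\end{pmatrix},\qquad
 \sigma^{HE}=\begin{pmatrix}\1&\epsilon e^\dag\\ \epsilon e&v\1\end{pmatrix},
\]
where $v,w>0$, $v\ne1$, and $\delta,\epsilon$ are small. Put $X=P(\rho\ox\sigma)$. By assumption, $\Tr X\ln X$ is the same for both choices of $P$.

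Let $\hat\alpha=P(a\ox\sigma)$ and $\hat\beta=P(\1\ox\sigma)$. Let $\lambda_i$ be the eigenvalues of $\hat\beta$, and $\hat\alpha_{ij}$ the entries of $\hat\alpha$ in an eigenbasis of $\hat\beta$. The coefficient of $\delta^2$ in $\Tr X\ln X$ is
\[
 \sum_{i,j}|\hat\alpha_{ij}|^2\,\frac{\ln(w\lambda_i)-\ln\lambda_j}{w\lambda_i-\lambda_j}
 =\sum_x\nu(x)\frac{\ln(wx)}{wx-1},\qquad
 \nu(x)=\sum_{\lambda_i/\lambda_j=x}\frac{|\hat\alpha_{ij}|^2}{\lambda_j}.
\]
The functions $w\mapsto\ln(wx)/(wx-1)$ are linearly independent, because $\ln w$ is not rational and the functions $1/(wx-1)$ have distinct poles. Hence $\nu$ is the same for $P_B$ and $P_F$.

Now put $\alpha=P(a)$, $\beta=P(e)$ and $k=\beta/(1-v)$. The operator $\hat\beta$ is block-diagonalized by a unitary
\[
 \1+\epsilon\begin{pmatrix}0&-k^\dag\\k&0\end{pmatrix}+O(\epsilon^2).
\]
In the new basis, the lower left block of $\hat\alpha$ is $\epsilon\bigl(P(a\ox e)+v\alpha k-k\alpha\bigr)+O(\epsilon^2)$. So the mass of $\nu$ near $x=v$ is
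\[
 \epsilon^2\,\bigl\|P(a\ox e)-t\alpha\beta-(1-t)\beta\alpha\bigr\|_2^2+o(\epsilon^2),\qquad t=\frac v{v-1}.
\]
This squared norm is therefore the same for $P_B$ and $P_F$. It is a polynomial in $t$, so the equality extends to $t=\frac12$.

Use $V$ to regard $\cL(B)$ and $\cL(F)$ as subalgebras of $\cL(AE)$, and equip the latter with the normalized Hilbert--Schmidt product. Then $P_B$ and $P_F$ are the orthogonal projections onto these subalgebras, and $P_B\ne P_F$. For $C\in\{B,F\}$ define linear maps on $\cL(AE)$ by
\[
 L_C(a\ox e)=P_C(a)P_C(e),\qquad L'_C(a\ox e)=P_C(e)P_C(a),
\]
and let $D_C=P_C-\frac12(L_C+L'_C)$. Polarizing our equality in $a$ and in $e$ gives $D_B^\dag D_B=D_F^\dag D_F$.

Apply this to $V^{\ox n}$, for which $P_C$, $L_C$ and $L_C'$ are replaced by their tensor powers. We find that
\begin{equation}
\label{eq:powers}
 P_C^{\ox n}-\frac12\sum_{u\in\{L_C,L_C'\}}\bigl(u^{\ox n}+(u^\dag)^{\ox n}\bigr)
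 +\frac14\sum_{u,u'\in\{L_C,L_C'\}}(u^\dag u')^{\ox n}
\end{equation}
is the same for $C=B$ and $C=F$, where coinciding terms are counted with multiplicity. Every operator $z$ whose power occurs here has $\langle\1,z(\1)\rangle=1$. Distinct ones are thus not proportional, and their $n$th tensor powers are linearly independent for large $n$.

We compare the total coefficients of $P_B^{\ox n}$. Since $L_B'(x)=L_B(x^\dag)^\dag$, either both $L_B$ and $L'_B$ equal $P_B$, or neither does. If neither does, the coefficient for $C=B$ is at least $1$. For $C=F$ it can reach $1$ only if all four products $u^\dag u'$ equal $P_B$, and then $(L_F-L_F')^\dag(L_F-L_F')=0$. In both cases there is $C\in\{B,F\}$ with
\[
 L_C=L'_C,\qquad L_C^\dag L_C=P_B .
\]

The first equation says that $P_C(\cL(A))$ and $P_C(\cL(E))$ commute. By the second, $L_C$ has rank $d^2$, so together they generate $\cL(C)$. The $*$-algebras that they generate are therefore the two factors of a tensor decomposition of $\cL(C)$, and the normalized trace factorizes over them. This gives
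\[
 \langle a\ox e,P_B(a'\ox e')\rangle=\langle P_C(a),P_C(a')\rangle\,\langle P_C(e),P_C(e')\rangle .
\]
So $P_B$ is the tensor product of a map on $\cL(A)$ and a map on $\cL(E)$. Its range is then a product of subspaces, and contains $\1$. Hence
\[
 \cL(B)=\bigl(\cL(B)\cap\cL(A)\bigr)\ox\bigl(\cL(B)\cap\cL(E)\bigr).
\]
As $d\ge2$, one of these two $*$-algebras is non-commutative. It contains the observables of a qubit, which the corresponding sender can prepare and Bob receives unchanged.
\end{IEEEproof}

\section{Linear equations on tensor powers}
\label{app:linear}

Here we prove Lemma~\ref{lem:linear}. We need two ingredients. The first is a form of operator scaling~\cite{Gurvits}, and its proof follows the finiteness argument for Brascamp--Lieb constants in~\cite{BCCT}.

\begin{lemma}
\label{lem:scaling}
Let $\mathsf U\neq0$, and let $S_j:\mathsf U\to\mathsf W$ satisfy $\dim\sum_jS_j\mathcal X\ge\theta\dim\mathcal X$ for all subspaces $\mathcal X$, where $\theta>1$. For every $s>1/\theta$ there are inner products on $\mathsf U$ and $\mathsf W$ in which
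\[
 \sum_jS_j^\dag S_j=\1,\qquad\sum_jS_jS_j^\dag\le s\1 .
\]
\end{lemma}
\begin{IEEEproof}
Start with any inner products, and put $\Lambda(Y)=\sum_jS_j^\dag YS_j$. We claim that $\det\Lambda(Y)\ge c(\det Y)^{1/\theta}$ for $0<Y\le\1$, with a constant $c>0$.

Write $Y=\sum_{k=1}^qy_k\proj{u_k}$ with $1\ge y_1\ge\dots\ge y_q$. Select a basis of $\mathsf U$ greedily from the vectors $S_j^\dag u_k$, in order of increasing $k$. Let $r_k$ of the selected vectors have index $k$. For each $l\ge0$, the sum $\sum_{k>l}r_k$ is the dimension of the subspace that all $S_j$ map into the span of $u_{l+1},\dots,u_q$. It is thus at most $(q-l)/\theta$, and summation by parts gives $\prod_ky_k^{r_k}\ge(\det Y)^{1/\theta}$. By the Cauchy--Binet formula, $\det\Lambda(Y)$ is at least $\prod_ky_k^{r_k}$ times the Gram determinant of the selected basis. The same selection works for all nearby frames $(u_k)$, so compactness of the unitary group proves the claim.

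It follows that $\ln\det\Lambda(Y)-s\ln\det Y$ attains a minimum on $0<Y\le\1$. Use the minimizer $Y$ to define the inner product on $\mathsf W$, and $\Lambda(Y)$ to define the one on $\mathsf U$. Then $\sum_jS_j^\dag S_j=\1$. For $Z\ge0$ and small $t>0$, the variation $Y^{1/2}(\1-tZ)Y^{1/2}$ is admissible. In orthonormal coordinates for the new inner products, minimality gives $s\Tr Z-\Tr Z\sum_jS_jS_j^\dag\ge0$.
\end{IEEEproof}

\begin{lemma}[Hartz~\cite{Hartz}]
\label{lem:hartz}
For subspaces $\Sigma_0,\dots,\Sigma_k$ of a finite dimensional Hilbert space, the algebraic sum of the full Fock spaces $\bigoplus_n\Sigma_i^{\ox n}$ is closed.
\end{lemma}

By the open mapping theorem and projection onto degree $n$, this has the following consequence. There is a constant $c$, independent of $n$, such that every $z\in\Sigma_0^{\ox n}+\dots+\Sigma_k^{\ox n}$ can be written as $\sum_iz_i$ with $z_i\in\Sigma_i^{\ox n}$ and $\sum_i\|z_i\|\le c\|z\|$.

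\begin{IEEEproof}[Proof of Lemma~\ref{lem:linear}]
Choose $\cU$ of maximal dimension among the subspaces with $\dim\sum_jT_j\cU\le\dim\cU$. Suppose that $v\notin\cV=\sum_jT_j\cU$.

\emph{Step 1: reduction.} Pass to the induced maps $\mathsf U/\cU\to\mathsf W/\cV$, and keep the old notation for them. The hypothesis descends to the quotients. Now $v\ne0$, and hence $\mathsf U\ne0$. By maximality, $\dim\sum_jT_j\mathcal X>\dim\mathcal X$ for every $\mathcal X\ne0$. So the expansion condition of Lemma~\ref{lem:scaling} holds with $\theta=1+1/\dim\mathsf U$.

Fix $s\in(1/\theta,1)$, and then $\epsilon>0$ with $(1+K\epsilon)^2\sqrt s<1$. Put $S_0=T_0$ and $S_j=\epsilon T_j$ for $j\ge1$. Take the inner products of Lemma~\ref{lem:scaling} for these maps, scaled jointly so that $\|v\|=1$. The change of norms only affects the constant $C$. Set
\[
 M=(1+K\epsilon)^{2n},\qquad\zeta=Ms^{n/2}.
\]
As $\zeta$ decays exponentially in $n$, we can fix an integer $L\ge1$ with $\zeta^LC^n\le1$ for all $n$.

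\emph{Step 2: random coefficients.} Let $g_w$ be independent standard real Gaussians. Put $x_w=\epsilon^{|w|}g_w/M$, where $|w|$ counts the non-zero letters of $w$. The mean of $\sum_w|x_w|$ is at most $(1+K\epsilon)^{-n}$, so the event $\sum_w|x_w|\le\frac12$ has probability tending to one. On this event, let $h(g)$ be the solution of least norm, divided by $M$, and let $r(g)=v^{\ox n}$. Outside it, let both be zero. Then
\begin{equation}
\label{eq:random}
 \Bigl(MS_0^{\ox n}+\sum_wg_wS_w\Bigr)h(g)=r(g),\qquad\|h(g)\|\le C^n .
\end{equation}

Expand $h=\sum_kh_k$ and $r=\sum_kr_k$ in Hermite polynomials of total degree $k$, and use $L^2$ norms from now on. We have $\|h_k\|\le C^n$, $\|r_k\|\le1$ and $\|r_0\|\to1$. The degree-$k$ space is identified with $\Sym^k((\CC^K)^{\ox n})$ in the usual way, so that multiplication by $g_w$ is the sum $a_w^\dag+a_w$ of a creation and an annihilation operator. With $\mathsf A=\sum_wS_wa_w^\dag$ and $\mathsf B=\sum_wS_wa_w$, equation \eqref{eq:random} becomes
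\begin{equation}
\label{eq:chaos}
 \mathsf Ah_{k-1}+MS_0^{\ox n}h_k+\mathsf Bh_{k+1}=r_k\qquad(k\ge0,\ h_{-1}=0).
\end{equation}
Since $\sum_wS_wS_w^\dag\le s^n\1$, the second and third operators are small:
\begin{equation}
\label{eq:smallterms}
 \|MS_0^{\ox n}\|\le\zeta,\qquad\|\mathsf Bh_{k+1}\|\le\sqrt{k+1}\,\zeta\,\|h_{k+1}\| .
\end{equation}

\emph{Step 3: $\mathsf A$ is bounded below off its kernel.} For $0\le i\le k$, let
\[
 J_i:\mathsf U\ox(\CC^K)^{\ox k}\to\mathsf W\ox(\CC^K)^{\ox(k+1)}
\]
be the map that applies $S_j$, inserts $\ket j$ in position $i$, and sums over $j$. It is an isometry. In degree $k$ we have $\mathsf A=\sqrt{k+1}\,\Sym J_0^{\ox n}$, where $\Sym$ symmetrizes the positions, simultaneously on all $n$ factors.

For symmetric $\xi$, the vector $z=\Sym J_0^{\ox n}\xi$ equals $\frac1{k+1}\sum_iJ_i^{\ox n}\xi$. Apply Lemma~\ref{lem:hartz} to the ranges of the $J_i$. It gives $z=\sum_iJ_i^{\ox n}\xi_i$ with $\sum_i\|\xi_i\|\le c_k\|z\|$. Symmetrizing, we see that $z$ is also the image of the symmetric vector $\sum_i\Sym\xi_i$, whose norm is at most $c_k\|z\|$. Therefore
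\begin{equation}
\label{eq:gap}
 \|\xi\|\le c_k\|\mathsf A\xi\|\qquad\text{for $\xi$ of degree $k$ with $\xi\perp\ker\mathsf A$},
\end{equation}
where $c_k$ does not depend on $n$.

\emph{Step 4: removing the kernel.} Let $\xi\in\ker\mathsf A$ have degree $k$, and let $\hat\xi$ be its leading homogeneous polynomial. On leading terms, $\mathsf A$ acts as multiplication by $\sum_wg_wS_w$. So $\sum_wg_wS_w\hat\xi(g)=0$ identically. Shift the variable $g_{0\ldots0}$ in $\hat\xi$ by $M$. The resulting polynomial is annihilated pointwise by the matrix in \eqref{eq:random}, and its top Hermite component is still $\xi$.

Subtract such polynomials from $h$, for $k=2L-1,\dots,0$ in this order. We arrange in this way that $h_k\perp\ker\mathsf A$ for all $k<2L$. Equations \eqref{eq:chaos} still hold, and the components of degree at least $2L$ are unchanged.

\emph{Step 5: conclusion.} Let $N_k=\max(\|h_k\|,\|h_{k+1}\|)$, so that $N_{2L}\le C^n$. By \eqref{eq:chaos}, \eqref{eq:smallterms} and \eqref{eq:gap},
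\[
 \|h_k\|\le c\,(\zeta N_{k+1}+1)\qquad(k<2L),
\]
with $c$ independent of $n$. Using this twice gives $N_k\le c'(\zeta N_{k+2}+1)$ for $k\le2L-2$. Iterating $L$ times, we get $N_0\le c''(\zeta^LC^n+1)\le2c''$. But \eqref{eq:chaos} for $k=0$ then yields $\|r_0\|\le2\zeta N_0\to0$. This contradicts $\|r_0\|\to1$. Hence $v\in\cV$.
\end{IEEEproof}

\end{document}
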